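\documentclass[letterpaper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\W}{\mathcal{W}}
\newcommand{\Low}{\mathcal{L}}
\newcommand{\better}{\vartriangleright}
\newcommand{\bettereq}{\trianglerighteq}
\newcommand{\sm}{\setminus}

\begin{document}
\title{A Gibbard--Satterthwaite Theorem for Bounded Ties\\ under Stochastic Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a Pareto efficient voting rule on strict rankings of $m$ candidates, in which at most $k$ candidates ever tie and ties are broken uniformly at random. Assume that no voter can obtain a stochastically dominating lottery by misreporting. We prove that if $m\ge k+2$, then each candidate can be imposed by a coalition of at most $2k-1$ voters, and a single coalition, of size bounded in terms of $k$ alone, can impose every candidate. The case $k=1$ is the Gibbard--Satterthwaite theorem, and the condition on $m$ is tight for every $k$. Among anonymous rules of this kind with $m\ge3$ candidates and at least $4m-10$ voters, the least possible size of the largest tie is exactly $m-1$. The impossibility proofs compare sets only through the Kelly, G\"ardenfors and Responsiveness axioms.
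\end{abstract}

\section{Introduction}
A set $N$ of $n$ voters elects one candidate from a set $C$, $|C|=m\ge 3$. A \emph{ballot} is a strict linear order on $C$, and a \emph{profile} $P$ consists of one ballot per voter. A \emph{rule} $f$ maps each profile to a nonempty \emph{outcome} $f(P)\subseteq C$, from which the winner is drawn uniformly at random. The rule has \emph{ties of size at most $k$} if $|f(P)|\le k$ for all $P$. It is \emph{efficient} if $b\notin f(P)$ whenever some $a$ \emph{Pareto dominates} $b$, that is, is above $b$ on every ballot of $P$. It is \emph{anonymous} if permuting the voters never changes the outcome.

For a given ballot, a set $X$ \emph{stochastically dominates} a set $Z\ne X$ if
$|X\cap U|/|X|\ge |Z\cap U|/|Z|$
for every initial segment $U$ of the ballot. Equivalently, $X$ has higher expected utility than $Z$ for every utility function consistent with the ballot. A rule is \emph{SD-strategyproof} if no voter, at any profile, can change her ballot and obtain an outcome that stochastically dominates the current one according to her original ballot. This property is also known as weak strategyproofness.

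Without ties, an efficient SD-strategyproof rule is a dictatorship~\cite{Gib73,Sat75}. With ties there are anonymous rules. For instance, the \emph{omninomination} rule returns every candidate that somebody ranks first. A lie that changes its outcome lowers the probability of the liar's favorite, so the rule is SD-strategyproof. However, it may draw lots among all $m$ candidates. We ask whether small ties would do. Can an occasional coin toss, or a draw among ten candidates out of a hundred, remove the incentive to lie without concentrating power in a few hands?

\subsection{Axioms}
Meir~\cite{Meir} showed that three axioms for comparing sets account for every stochastically dominating deviation under Plurality, although for general pairs of sets they are weaker than stochastic dominance. We work with the same axioms, taking G in its two-sided form. Below, $\succ$ is a ballot, $a\succ X$ means that $a$ is above all members of $X$, and all compared sets are nonempty.

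\begin{center}
\small
\begin{tabular}{|l|l|l|}
\hline
Axiom & Source & Requirement\\
\hline\hline
\textbf{K} & Kelly~\cite{Kel77} & $a\succ Z$ for all $a\in X$ $\ \Rightarrow\ X\better Z$\\
\hline
\textbf{G} & G\"ardenfors~\cite{Gar76} & $a\succ X\ \Rightarrow\ \{a\}\better X\cup\{a\}\better X$\\
 & & $X\succ a\ \Rightarrow\ X\better X\cup\{a\}\better \{a\}$\\
\hline
\textbf{R} & Responsiveness~\cite{Rot85} & $a\succ b$ and $a,b\notin X$ $\ \Rightarrow\ X\cup\{a\}\better X\cup\{b\}$\\
\hline
\end{tabular}
\end{center}

A ballot \emph{prefers} $X$ to $Z$ if $X\better Z$ follows from K+G+R and transitivity. A rule is \emph{strategyproof} if no voter can change her ballot and obtain an outcome that her original ballot prefers to the current one. Each comparison in the table is a case of stochastic dominance, so SD-strategyproof rules are strategyproof. Our impossibility results assume only this weaker property, and our examples have the stronger one.

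\subsection{Contribution}
A coalition $S\subseteq N$ is \emph{decisive for} a candidate $a$ if the outcome is $\{a\}$ whenever all members of $S$ rank $a$ first. Let $f$ be efficient and strategyproof, with ties of size at most $k$. We prove the following.
\begin{enumerate}
\item If $m\ge k+2$, then every minimal decisive coalition, for every candidate, has at most $2k-1$ members (Theorem~\ref{th:main}). No symmetry among voters or candidates is assumed. The bound cannot be lowered below $k$, and for $m=k+1$ there is no bound independent of $n$.
\item If $f$ is anonymous and $n\ge 4m-10$, then $k\ge m-1$, and this value is attained (Corollary~\ref{cor:anon}).
\item If $m\ge k+2$, then one coalition is decisive for all candidates at once, and its size is bounded by a (very large) function of $k$ alone (Theorem~\ref{th:common}).
\end{enumerate}
Efficiency cannot be weakened to unanimity in these results (Proposition~\ref{pr:examples}).

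The classical impossibility theorems that allow ties or lotteries~\cite{Gib77,DS00,BDS01} also forbid deviations that are profitable for only some of the consistent utility functions. Results on outcomes of fixed or bounded size~\cite{CK02,OS08,IW} likewise rely on comparisons that stochastic dominance does not make. In our setting a voter may move the outcome between incomparable sets, so the usual monotonicity arguments are unavailable.

The closest work is that of Brandt and Lederer~\cite{BL25}, who study the same model. They characterize the SD-strategyproof rules that are anonymous, neutral and depend only on first choices. They also rule out efficient Condorcet-consistent ones for $m\ge5$ and odd $n\ge5$. When ballots may contain indifferences, they show that two voters control any efficient SD-strategyproof rule. Also with indifferences, Brandt, Bullinger and Lederer~\cite{BBL22} show that Kelly-strategyproofness forces large outcomes in several classes of rules, and Brandt~\cite{Bra26} obtains decisive coalitions of constant size under a stronger notion of efficiency. On strict ballots, omninomination shows that efficiency and strategyproofness alone give no small decisive coalition. Our results determine which bounds on the size of ties do give one.

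\section{Small Decisive Coalitions for Each Candidate}
Except in the examples, $f$ is efficient and strategyproof. When a group of voters \emph{switches} to new ballots, its members do so one at a time. We often declare a set of candidates \emph{live}. This means that all ballots under consideration put the remaining candidates at the bottom, in a fixed order. Those candidates are Pareto dominated and never selected, so we omit them from the notation.

\begin{definition}
We write $\W_a$ for the family of coalitions that are decisive for $a$. A ballot has a set $Y$ \emph{on top} if $Y$ fills its first $|Y|$ positions. The \emph{upper set} of $a$ on a ballot is the set of candidates strictly above $a$.
\end{definition}

Each family $\W_a$ is closed under supersets, and it contains $N$ by efficiency. Moreover,
\begin{equation}\label{eq:meet}
S\in\W_a,\quad S'\in\W_b,\quad a\ne b\qquad\Rightarrow\qquad S\cap S'\ne\emptyset .
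\end{equation}

\begin{lemma}\label{lem:compare}
Fix a ballot and two distinct nonempty sets $X,Z$.
\begin{enumerate}
\item[(a)] Let $|Z|\ge|X|$. If all of $X$ is above all of $Z\sm X$, then $X\better Z$. If all of $X$ is below all of $Z\sm X$, then $Z\better X$.
\item[(b)] If the ballot lists $X\cup Z$ in the block order $X\sm Z$, $X\cap Z$, $Z\sm X$, then $X\better Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\bettereq$ for ``$\better$ or equal''. For the first claim in (a), let $Z'$ consist of the $|X|$ best members of $Z$. Repeated use of R gives $X\bettereq Z'$, and repeated use of G gives $Z'\bettereq Z$. The second claim is symmetric. In (b), use K if the sets are disjoint. Otherwise G gives $X\bettereq X\cap Z\bettereq Z$.
\end{proof}

\begin{lemma}\label{lem:switch}
Let $f(P)=Y$.
\begin{enumerate}
\item[(a)] If a voter switches to a ballot with $Y$ on top, then the new outcome is $Y$ or has fewer than $|Y|$ members. If it is a singleton $\{w\}\ne Y$, then $w\in Y$ and $w$ is not the last member of $Y$ on the new ballot.
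\item[(b)] If $Y=\{a\}$, then the outcome is unchanged when a voter switches to a ballot with $a$ first, or from a ballot with $a$ last.
\item[(c)] If $Y\ne\{a\}$ and a voter can obtain $\{a\}$ by changing her ballot, then $Y$ contains a candidate that she ranks above $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), Lemma~\ref{lem:compare} shows that the new ballot prefers $Y$ to each excluded outcome, so the voter would gain by switching back. The first half of (b) is a case of (a). The second half holds because a ballot with $a$ last prefers every other set to $\{a\}$. If (c) failed, the voter would prefer $\{a\}$ to $Y$ by Lemma~\ref{lem:compare}(b).
\end{proof}

The next lemma recognizes a decisive coalition from a single profile. It adapts the argument of \cite[Lemma~1]{BBL22} to strict ballots with nested upper sets.

\begin{lemma}\label{lem:chain}
Let $f(P)=\{a\}$ and $B\subseteq N$. If the upper sets of $a$ on the ballots of $B$ are nonempty and form a chain under inclusion, then $N\sm B\in\W_a$.
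\end{lemma}
\begin{proof}
We may assume $B\ne\emptyset$. Let $U_i$ be the upper set of voter $i\in B$, and take a candidate $b$ that lies in all of these sets. Switch $N\sm B$ to $a\succ b\succ\cdots$. The outcome remains $\{a\}$ by Lemma~\ref{lem:switch}(b).

Next switch $B$ to $b\succ a\succ\cdots$, in order of non-increasing $|U_i|$. Just after voter $i$ switches, $a$ Pareto dominates every candidate outside $U_i\cup\{a\}$. Her old ballot prefers every other nonempty subset of $U_i\cup\{a\}$ to $\{a\}$, so the outcome remains $\{a\}$.

Finally switch $B$ to a ballot with $b$ first and $a$ last. Throughout, $b$ Pareto dominates every candidate outside $\{a,b\}$, and the old ballot prefers both $\{b\}$ and $\{a,b\}$ to $\{a\}$. So the outcome still remains $\{a\}$. By Lemma~\ref{lem:switch}(b), we can now move to any profile in which $N\sm B$ ranks $a$ first without changing the outcome.
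\end{proof}

We come to the main step. We let $k$ members of a minimal decisive coalition for $x$ nominate $k$ different candidates against $x$. Any one nomination would succeed on its own, but a tie of size $k$ cannot hold all of them together with $x$. We then withdraw nominations so that the outcome can only shrink, and use efficiency to force it down to at most three candidates.

\begin{lemma}\label{lem:team}
Suppose that $f$ has ties of size at most $k$. Let $S$ be a minimal member of $\W_x$, let $O=N\sm S$, and let $T\subsetneq S$ with $|T|=k$. Let $y\ne x$ be a candidate, let $A\subseteq C\sm\{x,y\}$, and let $j\mapsto c_j$ be a bijection from $T$ to $A$.
\begin{enumerate}
\item[(i)] There is a candidate $c\in A$ with $O\cup T\in\W_c$.
\item[(ii)] If $T\notin\W_c$ for all $c\in A$, then at least one of the following holds:
\begin{enumerate}
\item[($\alpha$)] $O\cup T\in\W_y$ and $N\sm T\notin\W_y$;
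\item[($\beta$)] some $j\in T$ has $O\cup\{j\}\in\W_y$ and $O\cup\{j\}\notin\W_{c_j}$.
\end{enumerate}
\end{enumerate}
\end{lemma}
\begin{proof}
We prove both parts by the same argument. For (i), assume for contradiction that $O\cup T\notin\W_c$ for all $c\in A$, and let the live candidates be $A\cup\{x\}$. For (ii), assume that $T\notin\W_c$ for all $c\in A$ and that ($\alpha$) and ($\beta$) both fail, and let the live candidates be $A\cup\{x,y\}$. In part (i), delete $y$ from all ballots displayed below; outcomes containing $y$ then do not arise.

Let $H=S\sm T$, which is nonempty. The set $O$ may be empty. Fix an order on $A$, to be used whenever a subset of $A$ appears as a block of a ballot. A \emph{state} is a profile in which
\[
\text{all of $O$ vote }\ y\succ A\succ x
\qquad\text{and}\qquad
\text{all of $H$ vote }\ x\succ y\succ A .
\]
The members of $T$ may order the live candidates arbitrarily. We call $j\in T$ a \emph{nominator} if her ballot is
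\[
c_j\succ x\succ A\sm\{c_j\}\succ y .
\]
Note that $O\notin\W_y$ by \eqref{eq:meet}.

\medskip\noindent\textbf{Step 1: singletons.} Every state has the following two properties.
\begin{itemize}
\item[(S1)] The outcome is not $\{c\}$ for any $c\in A$.
\item[(S2)] If the ballot of some $j\in T$ begins with $z\succ x$, then the outcome is not $\{x\}$. If in addition all other members of $T$ rank $x$ first, then the outcome contains $z$.
\end{itemize}
Suppose that the outcome is $\{c\}$. In part (i), Lemma~\ref{lem:chain} with $B=H$ gives $O\cup T\in\W_c$. In part (ii), the upper sets of $c$ in $O$ and in $H$ both contain $y$ and differ only in $x$, so the lemma with $B=O\cup H$ gives $T\in\W_c$. Each conclusion contradicts the respective assumption, which proves (S1).

In (S2), the outcome $\{x\}$ would give $S\sm\{j\}\in\W_x$, by Lemma~\ref{lem:chain} with $B=O\cup\{j\}$. This contradicts the minimality of $S$. If all other members of $T$ rank $x$ first, then $j$ can obtain $\{x\}$ by joining them, and Lemma~\ref{lem:switch}(c) applies.

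\medskip\noindent\textbf{Step 2: every two-element outcome of a state contains $x$.}
Suppose first that the outcome is $\{c,c'\}\subseteq A$, where $c$ precedes $c'$ in $A$. Switch $T$ to $c\succ c'\succ\cdots$. By Lemma~\ref{lem:switch}(a) and (S1), the outcome does not change. But now $c$ Pareto dominates $c'$, a contradiction.

Suppose next that the outcome is $\{y,c\}$ with $c\in A$, so we are in part (ii). Switch $T$ to $c\succ y\succ x\succ\cdots$, and call the resulting state $P$. As before, the outcome does not change. We continue from $P$ in two different ways.
\begin{itemize}
\item Switch $T$ to $y\succ c\succ\cdots$. At the end $y$ Pareto dominates $c$, so the outcome changes at some point. By Lemma~\ref{lem:switch}(a), the first change is to $\{y\}$. Lemma~\ref{lem:chain} with $B=H$ gives $O\cup T\in\W_y$.
\item Starting again from $P$, switch $H$ to $y\succ x\succ A$. Throughout, $y$ Pareto dominates all of $A\sm\{c\}$, so the outcomes are subsets of $\{x,y,c\}$. The old ballot has $x\succ y\succ c$, and it prefers each of $\{x\}$, $\{y\}$, $\{x,y\}$, $\{x,c\}$, $\{x,y,c\}$ to both $\{y,c\}$ and $\{c\}$. Hence the outcome is always $\{y,c\}$ or $\{c\}$. At the end all of $N\sm T$ rank $y$ first, so $N\sm T\notin\W_y$.
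\end{itemize}
Thus ($\alpha$) holds, contrary to our assumption.

\medskip\noindent\textbf{Step 3: shrinking the outcome.}
Call a state \emph{crowded} if its outcome is not $\{y\}$ and the number of nominators is at least the size of the outcome. Consider the state in which all $k$ members of $T$ are nominators. In part (ii), the upper sets of $y$ in $S$ are $\{x\}$ and $\{x\}\cup A$. Since $O\notin\W_y$, Lemma~\ref{lem:chain} excludes the outcome $\{y\}$. As ties have size at most $k$, this state is crowded in both parts.

Choose a crowded state whose outcome $Y$ has the least possible size $s$. By (S1) and (S2), $s\ge2$. Let $Q_Y$ be a ballot with $Y$ on top, on which $Y$ is ordered as in $x\succ A\succ y$. Then:
\begin{itemize}
\item[$(*)$] If a state has outcome $Y$, and a member of $T$ switches to $Q_Y$ leaving at least $s-1$ nominators, then the outcome remains $Y$.
\end{itemize}
Indeed, by Lemma~\ref{lem:switch}(a) any other outcome would have size at most $s-1$ and would differ from $\{y\}$. The new state would be crowded, against the choice of $s$.

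Suppose that $Y$ contains two members $c,c'$ of $A$, where $c$ precedes $c'$. Switch to $Q_Y$ all members of $T$ who are not nominators, and also the nominator of $c'$ if there is one. By $(*)$ the outcome is still $Y$, but now every voter ranks $c$ above $c'$. This contradicts efficiency, so $|Y\cap A|\le1$. In particular $s\le3$.

Suppose that $s=2$. Then $x\in Y$ by Step~2, so $Q_Y$ ranks $x$ first. There are at least two nominators, so one of them, say $j$, has $c_j\notin Y$. Switch $T\sm\{j\}$ to $Q_Y$. By $(*)$ the outcome is $Y$, while by (S2) it contains $c_j$. This is a contradiction.

The only remaining possibility is $Y=\{x,y,c\}$ with $c\in A$. This completes the proof of (i).

\medskip\noindent\textbf{Step 4: the outcome $\{x,y,c\}$.}
There are at least three nominators. Choose two of them, $i$ and $j$, with $c_i,c_j\notin Y$. Switch $T\sm\{i,j\}$ to $Q_Y$, which is $x\succ c\succ y\succ\cdots$. By $(*)$ the outcome remains $Y$. Then switch the same voters to $x\succ y\succ c\succ\cdots$. During this second round the upper sets of $y$ in $S$ belong to the chain $\{x\}\subseteq\{x,c\}\subseteq\{x\}\cup A$, so the outcome is never $\{y\}$. With two nominators present, any other outcome of size at most two would make the state crowded. By Lemma~\ref{lem:switch}(a), the outcome therefore remains $Y$. Call the resulting state $P^0$.

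We claim that $O\cup\{j\}\notin\W_{c_j}$. In $P^0$, switch $i$ to $x\succ y\succ c\succ\cdots$. The new outcome contains $c_j$ by (S2), so it is not $Y$ and hence has size at most two. By (S1) and Step~2 it is $\{x,c_j\}$. Now switch $O$ to $c_j\succ x\succ\cdots$. By Lemma~\ref{lem:switch}(a), the outcome could only change to $\{c_j\}$. The old ballot of $O$ prefers $\{c_j\}$ to $\{x,c_j\}$, so no change occurs. At the end all of $O\cup\{j\}$ rank $c_j$ first, which proves the claim. Since ($\beta$) fails, we conclude that
\begin{equation}\label{eq:noty}
O\cup\{j\}\notin\W_y .
\end{equation}

Obtain $P^1$ from $P^0$ by switching $j$ to $y\succ x\succ c\succ\cdots$. Obtain $P^2$ from $P^1$ by switching $i$ to $c_i\succ x\succ y\succ\cdots$. In each of these two states the outcome has at least three members:
\begin{itemize}
\item It is not $\{y\}$. The upper sets of $y$ in $S\sm\{j\}$ all equal $\{x\}$, except that of $i$, which contains $x$. So Lemma~\ref{lem:chain} with $B=S\sm\{j\}$ would contradict \eqref{eq:noty}.
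\item It is no other singleton, by (S1) and (S2).
\item It is not a pair. By Step~2 a pair has the form $\{x,z\}$. If just one of $i,j$ switches to $x\succ z\succ\cdots$, the outcome can only change to $\{x\}$, which (S2) excludes because of the other voter. So the outcome remains $\{x,z\}$. By (S2), switching only $j$ gives $z=c_i$, whereas switching only $i$ gives $z=y$.
\end{itemize}
Lemma~\ref{lem:switch}(a) now gives $f(P^1)=\{x,y,c\}$. In $P^2$, candidate $y$ Pareto dominates all of $A\sm\{c_i\}$, so $f(P^2)=\{x,y,c_i\}$. By Axiom~R, voter $i$ gains by moving from $P^1$ to $P^2$. This contradiction proves (ii).
\end{proof}

\begin{theorem}\label{th:main}
Let $f$ be an efficient and strategyproof rule with ties of size at most $k$, and let $m\ge k+2$. Then for every candidate $x$, every minimal decisive coalition for $x$ has at most $2k-1$ members.
\end{theorem}
\begin{proof}
Suppose that $S$ is a minimal member of $\W_x$ with $|S|\ge2k$, and let $O=N\sm S$. Choose disjoint sets $T,T'\subseteq S$ of size $k$, and a set $D\subseteq C\sm\{x\}$ of size $k+1$.

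Suppose that $T'\in\W_p$ for some $p\in D$. Lemma~\ref{lem:team}(i), with $y=p$ and $A=D\sm\{p\}$, gives $O\cup T\in\W_c$ for some $c\ne p$. This contradicts \eqref{eq:meet}. The same holds with $T$ and $T'$ exchanged. So neither is decisive for any member of $D$, and Lemma~\ref{lem:team}(ii) applies to both.

Choose an injection $j\mapsto c_j$ from $T$ to $D$ that maximizes the number of voters $j$ with $O\cup\{j\}\in\W_{c_j}$. Let $A$ be its image, and let $y$ be the remaining member of $D$. Alternative ($\beta$) is impossible for $T$, since reassigning the voter in question to $y$ would increase this number. Hence ($\alpha$) holds, and $N\sm T\notin\W_y$.

Now apply Lemma~\ref{lem:team}(ii) to $T'$, with the same $y$ and $A$ and any bijection. Either alternative gives $O\cup T'\in\W_y$. Since $O\cup T'\subseteq N\sm T$, this is a contradiction.
\end{proof}

For $k=1$, each candidate has a decisive voter, and by \eqref{eq:meet} it is the same voter for all candidates. This is the Gibbard--Satterthwaite theorem for efficient rules. The following examples show the limits of Theorem~\ref{th:main}. A rule is \emph{unanimous} if $N\in\W_a$ for every $a$.

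\begin{proposition}\label{pr:examples}
There are SD-strategyproof rules of each of the following kinds.
\begin{enumerate}
\item[(a)] For $n\ge k$: efficient, with ties of size at most $k$, and with no decisive coalition of fewer than $k$ voters.
\item[(b)] Efficient and anonymous, with ties of size at most $\min\{m-1,n\}$, and with $\W_a=\{N\}$ for all candidates but one.
\item[(c)] For $m\ge4$: unanimous and anonymous, with ties of size at most $\lceil m/2\rceil$, and with $\W_a=\{N\}$ for all candidates.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), apply omninomination to $k$ fixed voters. For (b), fix a candidate $p$, return $\{p\}$ if some voter ranks $p$ first, and use omninomination otherwise. In both rules, a deviation that changes the outcome strictly lowers the probability of the deviator's first choice. So both are SD-strategyproof (compare \cite[Theorem~2]{BL25}).

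For (c), split $C$ into blocks $C_1,C_2$ of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. The \emph{active} block is $C_1$ if some voter's first choice lies in $C_1$, and is $C_2$ otherwise. Return the set of the voters' favorites within the active block. A deviation that changes the outcome but not the active block lowers the probability of the deviator's favorite in that block. A voter can change the active block only if her first choice lies in it, and then she loses her first choice altogether. In neither case does the new outcome stochastically dominate the old one.

The other properties follow directly from the definitions of the rules.
\end{proof}

By (b), which also makes sense for $m=2$, the condition $m\ge k+2$ is tight for every $k$. By (c) with $m=2k\ge4$, unanimity cannot replace efficiency. We do not know whether it can when $m>2k$, nor whether $2k-1$ can be lowered to $k$. For anonymous rules in large electorates the answer is exact.

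\begin{corollary}\label{cor:anon}
Let $\tau(m,n)$ be the least $k$ such that some anonymous, efficient and SD-strategyproof rule for $m\ge3$ candidates and $n$ voters has ties of size at most $k$. Then
\[
\min\left\{m-1,\left\lceil\frac{n+3}{4}\right\rceil\right\}\ \le\ \tau(m,n)\ \le\ \min\{m-1,n\}.
\]
In particular, $\tau(m,n)=m-1$ whenever $n\ge4m-10$. The same holds with strategyproofness in place of SD-strategyproofness.
\end{corollary}
\begin{proof}
The upper bound is Proposition~\ref{pr:examples}(b). Suppose that $k\le m-2$ and $n\ge4k-2$. By Theorem~\ref{th:main} and anonymity, every coalition of $2k-1$ voters is decisive for every candidate. Two disjoint such coalitions contradict \eqref{eq:meet}. Hence $k\ge m-1$ or $n\le4k-3$.
\end{proof}

\section{A Single Decisive Coalition for All Candidates}
The coalitions in Theorem~\ref{th:main} may depend on the candidate. Taking one for each candidate gives a common decisive coalition of at most $(2k-1)m$ voters. In this section we remove the dependence on $m$. We first show that when $m$ is large, the minimal coalitions that can prevent an outright win are bounded too.

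\begin{definition}
A coalition $B$ \emph{blocks} a candidate $y$ if $N\sm B\notin\W_y$.
\end{definition}

\begin{lemma}\label{lem:cube}
Fix a set of live candidates containing $y$, and let $\Low$ be the set of ballots that rank $y$ last among them. Fix the ballots of the voters outside a set $J$. Suppose that the outcome takes at most $M$ values as the ballots of $J$ range over $\Low$, and that $|J|\ge Mt$. Then we can choose $J'\subseteq J$ with $|J'|=t$, and fix ballots from $\Low$ for $J\sm J'$, so that the outcome is constant as the ballots of $J'$ range over $\Low$.
\end{lemma}
\begin{proof}
All ballots of $J$ in this proof belong to $\Low$. We use induction on $M$, the case $M=1$ being trivial. Let $X$ be a value of least size, and let $I\subseteq J$ be any $t$ voters. If some choice of ballots for $I$ makes $X$ unattainable, fix that choice and apply the induction hypothesis to $J\sm I$. Otherwise $X$ is attainable for every choice of ballots for $I$, and we take $J'=I$.

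If $y\notin X$, give $J\sm I$ a ballot with $X$ on top. For any ballots of $I$, start from a profile with outcome $X$ and switch $J\sm I$ to this ballot. By Lemma~\ref{lem:switch}(a) and the choice of $X$, the outcome remains $X$.

If $y\in X$, start with $I$ voting a ballot that puts $X$ below all other live candidates, and fix ballots for $J\sm I$ that yield $X$. By Lemma~\ref{lem:compare}(a), this ballot of $I$ prefers every other value to $X$. So the outcome remains $X$ as $I$ switches to arbitrary ballots.
\end{proof}

\begin{lemma}\label{lem:block}
Suppose that $f$ has ties of size at most $k$ and that $m\ge k^2+2$. Then every minimal coalition that blocks a candidate $y$ has fewer than $b=2^{(k^2+3)(k+1)}$ members.
\end{lemma}
\begin{proof}
Let the live candidates be $y$ and a set $U_0$ of $k^2+1$ others. There are at most $M=2^{k^2+2}$ outcomes. Suppose that $B$ is a minimal blocking coalition with $|B|\ge b=(2M)^{k+1}$. Let all voters outside $B$ rank $y$ first. By minimality, each member of $B$ can then obtain $\{y\}$ by ranking $y$ first. Write $\pi(X)=|X\cap\{y\}|/|X|$ for the probability of $y$, and let $\Low$ be as in Lemma~\ref{lem:cube}.

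We construct stages $r=0,\dots,k$. At stage $r$ we have sets $U_0\supseteq\dots\supseteq U_r$ with $|U_r|\ge k^2+1-rk$, and the members of $B$ vote as follows.
\begin{itemize}
\item For each $q=1,\dots,r$, one member has a fixed ballot $U_q\succ y\succ\cdots$.
\item A set $J_r$ of $(2M)^{k-r}$ other members ranges over $\Low$.
\item The remaining members have fixed ballots from $\Low$.
\end{itemize}
We require that the outcome has a constant value $X_r$ at stage $r$, and that $\pi(X_0)<\dots<\pi(X_r)$. In all profiles of this form, the upper sets of $y$ in $B$ are nonempty and form a chain. By Lemma~\ref{lem:chain}, the outcome is never $\{y\}$.

Stage $0$ is given by Lemma~\ref{lem:cube}. Given stage $r<k$, put $U_{r+1}=U_r\sm X_r$, and let one voter $j\in J_r$ vote $U_{r+1}\succ y\succ\cdots$. Take any ballots from $\Low$ for $J_r\sm\{j\}$, and let $Z$ be the outcome. Since $Z\ne\{y\}$, Lemma~\ref{lem:switch}(c) shows that $Z$ meets $U_{r+1}$. Hence $Z\ne X_r$.

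Suppose that $\pi(Z)\le\pi(X_r)$. Then some ballot in $\Low$ prefers $Z$ to $X_r$. If $y\notin Z$, rank $Z\sm X_r$ first and $Z\cap X_r$ next, and use Lemma~\ref{lem:compare}(b). If $y\in Z$, then $y\in X_r$ and $|Z|\ge|X_r|$, so we can rank $X_r$ last and use Lemma~\ref{lem:compare}(a). With this ballot $j$ obtains $X_r$, and she gains by deviating to obtain $Z$. This is impossible, so $\pi(Z)>\pi(X_r)$. Applying Lemma~\ref{lem:cube} to $J_r\sm\{j\}$ with $t=(2M)^{k-r-1}$ yields stage $r+1$.

We obtain $k+1$ distinct values $\pi(X_r)$. They all lie in $\{0\}\cup\{1/q:2\le q\le k\}$, which has only $k$ elements, a contradiction.
\end{proof}

We also use the sunflower lemma of Erd\H{o}s and Rado~\cite{ER60}: among more than $v!\,(r-1)^v$ distinct sets of size at most $v$, there are $r$ sets whose pairwise intersections are all equal.

\begin{theorem}\label{th:common}
For every $k$ there is a number $g(k)$ with the following property. If $f$ is an efficient and strategyproof rule with ties of size at most $k$, and $m\ge k+2$, then some coalition of at most $g(k)$ voters is decisive for every candidate.
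\end{theorem}
\begin{proof}
If $m\le k^2+1$, then $(2k-1)(k^2+1)$ voters suffice by Theorem~\ref{th:main}. So let $m\ge k^2+2$, and take $b$ from Lemma~\ref{lem:block}.

Each $\W_a$ has at most $b^{2k-1}$ minimal members. To see this, grow a search tree from the empty coalition. At a coalition that is not decisive for $a$, choose a minimal blocking coalition disjoint from it, and branch on which of its members to add. Every decisive coalition meets every blocking coalition. So each minimal member of $\W_a$ is a leaf, at depth at most $2k-1$ by Theorem~\ref{th:main}. Let $V_a$ be the union of the minimal members of $\W_a$. Then $|V_a|\le v=(2k-1)b^{2k-1}$, and
\begin{equation}\label{eq:relevant}
S\in\W_a\iff S\cap V_a\in\W_a .
\end{equation}

Choose candidates $a_1,a_2,\dots$ for as long as possible, subject to
\[
V_{a_1}\cup\dots\cup V_{a_{q-1}}\notin\W_{a_q}.
\]
Since $V_{a_q}\in\W_{a_q}$, the sets $V_{a_q}$ are distinct. When the process stops, their union is decisive for every candidate. It suffices to show that it stops within $v!\,(k+1)^v$ steps.

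Suppose not. Then $k+2$ of the chosen sets have all pairwise intersections equal to one set $K$. Discard the earliest of the corresponding candidates, and call the others $z_0,\dots,z_k$, with indices taken modulo $k+1$. Since $K$ lies in the earliest set, $K\notin\W_{z_\ell}$ for every $\ell$. The sets $F_\ell=V_{z_\ell}\sm K$ are pairwise disjoint, and $K\cup F_\ell\in\W_{z_\ell}$. So we can choose $E_\ell\subseteq F_\ell$ and $i_\ell\in F_\ell\sm E_\ell$ with
\[
K\cup E_\ell\notin\W_{z_\ell}
\qquad\text{and}\qquad
K\cup E_\ell\cup\{i_\ell\}\in\W_{z_\ell}.
\]

Let $z_0,\dots,z_k$ be the live candidates, and let $Q_\ell$ be the cyclic ballot $z_\ell\succ z_{\ell+1}\succ\dots\succ z_{\ell-1}$. For each $\ell$, let $E_\ell$ vote $Q_\ell$ and let $F_\ell\sm E_\ell$ vote $Q_{\ell-1}$. All other voters outside $K$ vote $Q_0$. The members of $K$ order the live candidates arbitrarily.

No such profile has outcome $\{z_\ell\}$. Indeed, let $B$ consist of the voters outside $K$ who do not rank $z_\ell$ first. Their upper sets of $z_\ell$ are nonempty cyclic intervals ending at $z_{\ell-1}$, so they form a chain. Lemma~\ref{lem:chain} would give $N\sm B\in\W_{z_\ell}$. But $(N\sm B)\cap V_{z_\ell}=K\cup E_\ell$, which contradicts \eqref{eq:relevant}.

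Let $Y$ be an outcome of least size among these profiles, and let $z_\ell\in Y$. Switch $K$ to a ballot with $Y$ on top and $z_\ell$ first. By Lemma~\ref{lem:switch}(a), the outcome remains $Y$. Voter $i_\ell$ can now obtain $\{z_\ell\}$, and her ballot begins with $z_{\ell-1}\succ z_\ell$. By Lemma~\ref{lem:switch}(c), $z_{\ell-1}\in Y$. This holds for every $z_\ell\in Y$, so $Y$ contains all $k+1$ live candidates, contrary to the bound on ties.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDS01} S.~Barber\`a, B.~Dutta and A.~Sen. Strategy-proof social choice correspondences. \emph{Journal of Economic Theory}, 101:374--394, 2001.
\bibitem{Bra26} F.~Brandt. The power of small coalitions in efficient and strategyproof social choice. arXiv:2612.47219.
\bibitem{BBL22} F.~Brandt, M.~Bullinger and P.~Lederer. On the indecisiveness of Kelly-strategyproof social choice functions. \emph{Journal of Artificial Intelligence Research}, 73, 2022. arXiv:2102.00499.
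\bibitem{BL25} F.~Brandt and P.~Lederer. Weak strategyproofness in randomized social choice. In \emph{Proceedings of AAAI}, 2025. arXiv:2412.11977.
\bibitem{CK02} D.~E. Campbell and J.~S. Kelly. A leximin characterization of strategy-proof and non-resolute social choice procedures. \emph{Economic Theory}, 20, 2002.
\bibitem{DS00} J.~Duggan and T.~Schwartz. Strategic manipulability without resoluteness or shared beliefs: Gibbard--Satterthwaite generalized. \emph{Social Choice and Welfare}, 17:85--93, 2000.
\bibitem{ER60} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society}, 35:85--90, 1960.
\bibitem{Gar76} P.~G\"ardenfors. Manipulation of social choice functions. \emph{Journal of Economic Theory}, 13:217--228, 1976.
\bibitem{Gib73} A.~Gibbard. Manipulation of voting schemes: a general result. \emph{Econometrica}, 41:587--601, 1973.
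\bibitem{Gib77} A.~Gibbard. Manipulation of schemes that mix voting with chance. \emph{Econometrica}, 45:665--681, 1977.
\bibitem{IW} E.~Ianovski and M.~C. Wilson. Manipulability of consular election rules. arXiv:1611.07102.
\bibitem{Kel77} J.~S. Kelly. Strategy-proofness and social choice functions without single-valuedness. \emph{Econometrica}, 45:439--446, 1977.
\bibitem{Meir} R.~Meir. Random tie-breaking with stochastic dominance. arXiv:1609.01682, 2016.
\bibitem{OS08} S.~\"Ozyurt and M.~R. Sanver. Strategy-proof resolute social choice correspondences. \emph{Social Choice and Welfare}, 30, 2008.
\bibitem{Rot85} A.~E. Roth. The college admissions problem is not equivalent to the marriage problem. \emph{Journal of Economic Theory}, 36:277--288, 1985.
\bibitem{Sat75} M.~A. Satterthwaite. Strategy-proofness and Arrow's conditions: existence and correspondence theorems for voting procedures and social welfare functions. \emph{Journal of Economic Theory}, 10:187--217, 1975.
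\end{thebibliography}
\end{document}
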